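# A short proof that expander Hopfield networks decode exponentially many states

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory should hold many states and repair them unaided. Chaudhuri and Fiete showed that a sparse Hopfield network with pairwise connections can have exponentially many stable states and correct errors on a constant fraction of its neurons. Their proof uses winner-take-all modules, a simulation of a bit-flipping decoder, and a separation of timescales. We give a proof that needs none of these.

Existence follows from the pigeonhole principle and one identity for a sum of squares, in a network with no hidden neurons. The full quantitative theorem, with the same constants, graphs and constraints, follows from one formula for the energy of a restricted Boltzmann machine with weights $\pm1$. Both arguments treat the exact asynchronous dynamics, and both reduce the bound on recovery time from $O(N)$ to $O(\log N)$ updates per neuron.

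## 1 Introduction

A good error-correcting code has exponentially many codewords and tolerates a linear number of errors, but it relies on a separate decoder. A Hopfield network [2] is its own decoder, but all it can do is descend a quadratic energy one neuron at a time. Chaudhuri and Fiete [1] showed that this is enough to match the scaling of good codes.

They start from an expander code [3] and replace each constraint by a module of mutually inhibiting neurons. They classify the equilibria of a module case by case. Assuming that modules equilibrate between changes of their inputs, they show that the network imitates the decoder of [3]. Finally, they argue that this assumption can be made accurate.

Here we ask how much of this is needed. Expansion puts an energy barrier around each stored state, and no order of updates can carry the network over it. Inside the barrier, it suffices to show that the expected energy decays geometrically. We choose energies for which both facts are easy to check.

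## 2 Results

We use the model of [1]. There are $n$ binary neurons, with symmetric weights $W_{ij}$, no self-connections, and biases $b_i$. At each step a uniformly random neuron is set to $1$, to $0$, or to a fair coin, according as its *field* $\sum_j W_{ij}x_j+b_i$ is positive, negative or zero. The energy

$$-\tfrac12\sum_{i\ne j}W_{ij}x_ix_j-\sum_i b_ix_i$$

never increases, and the chosen neuron flips whenever that lowers it. A state is *stable* if every single flip raises the energy. A *sweep* is $n$ steps.

The underlying graph has $N$ *inputs* and $N_C=\hat zN$ *constraints*. A constraint $c$ is a set of at most $k$ inputs. Input $i$ lies in $z_i$ constraints, where $1\le z_{\min}\le z_i\le z_{\max}$. Put $\delta(S)=\sum_{i\in S}z_i$. The graph is a $(\gamma,1-\epsilon)$ *expander* if every set $S$ of at most $\gamma N$ inputs meets at least $(1-\epsilon)\delta(S)$ constraints. As in [1, S6], we assume this with $\epsilon<1/4$ and take $\gamma N$ to be an integer.

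Give each constraint a set $P_c$ of at most $K$ *permitted* patterns, any two at Hamming distance at least $2$. A *codeword* is an input pattern $x$ whose restriction $x_c$ lies in $P_c$ for every $c$. Let $2^{-r_c}$ be the fraction of patterns permitted at $c$, let $\langle r\rangle$ be the mean of the $r_c$, and suppose $\langle r\rangle\hat z<1$. Set

$$\alpha=\frac{1-\langle r\rangle\hat z}{1+K\hat z},\qquad \beta=\frac{z_{\min}}{z_{\max}}(1-2\epsilon)\gamma .$$

The main theorem of [1] (Eq. 4, Theorems 3–4 and Corollary 1 there) provides a sparse two-layer network, with weights $\pm1$ between the layers, that has two properties:

- **Capacity.** There are at least $2^{\alpha n}$ stable states, one for each codeword. For constraints other than parity checks, the count is an expectation over independent constraints.
- **Correction.** If fewer than $\beta N$ inputs are wrong, the network recovers the codeword in time $O(N)$. The hidden neurons may start in any state, provided the inputs are briefly clamped.

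The time bound in [1] charges constant time for a given neuron to update, so its unit is the sweep.

We describe the two networks below and give the proofs in the SI. S1 supplies the facts about expanders, and S2 proves existence with one layer. S3–4 prove the full theorem, independently of S2. S5 applies the same proof to the original network of [1].

### 2.1 Exponential capacity and error correction without hidden neurons

A parity check is not quadratic, which is why [1] needs hidden neurons. A check on the *number* of active inputs has a quadratic penalty. Let $A$ be the $N_C\times N$ incidence matrix of the graph, let $t$ be a most frequent value of $Ax$ over $x\in\{0,1\}^N$, and put

$$Q(x)=\|Ax-t\|^2 .\tag{1}$$

When $\hat z\log_2(k+1)<1$, the pigeonhole principle gives $Q$ exponentially many zeros. Near a zero, with error set $S$, the gains from correcting individual errors add up to exactly $2Q-\delta(S)$. Expansion makes this at least a fixed fraction of $Q$. The network therefore corrects any fewer than $\beta N/k$ errors (S2).

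### 2.2 Arbitrary constraints on a restricted Boltzmann machine

For arbitrary sets $P_c$ and the full radius $\beta N$, we keep the hidden neurons of [1], one for each permitted pattern. We remove the inhibition and lower the biases, so that the energy becomes

$$H(x,h)=N_C+\sum_c\sum_{v\in P_c}h_{c,v}\,\big(d(x_c,v)-1\big),\tag{2}$$

where $d$ is Hamming distance. An updated hidden neuron turns on at distance $0$, tosses a coin at distance $1$, and turns off otherwise. An updated input follows the majority of the active hidden neurons attached to it. Hidden neurons do not interact, so there are no modules to analyze.

### 2.3 Credit assignment without a separation of timescales

The energy (2) equals the number of violated constraints plus a nonnegative charge for hidden neurons that are out of date. The barrier therefore holds however far the hidden layer lags behind the inputs.

Inside the barrier, the energy can be lowered at a number of places proportional to $H$. Each needs only a bounded list of local updates, which occurs in a sweep with probability bounded below. Hence the expected energy decays geometrically (S4).

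## 3 Discussion

The formula for the energy (Claim 3) replaces the case analysis in Claims 3–5 of [1]. A single estimate of the expected energy loss replaces the simulation and the timescale argument. The resulting $O(\log N)$ sweeps are optimal in order, since it takes that long to visit each of linearly many wrong inputs.

Several ingredients are borrowed. Claim 1 is the argument of Sipser and Spielman [3], extended to irregular graphs in [4], and Claim 2 is a standard union bound for Gallager's ensemble [5]. Both are proved below. The pattern-selective hidden neurons and the use of energy-neutral moves come from [1]. Using one hidden unit per pattern is also familiar from restricted Boltzmann machines [6].

Squared counting penalties go back to Hopfield and Tank [7], and analog networks of this kind were used as decoders in [8, 9]. The closest precursor of the one-layer network is the memory of Kumar, Salavati and Shokrollahi [10]. It obtains exponential capacity from integer linear constraints on an expander, using multilevel neurons and a message-passing recall rule. Such constraints also appear in compressed sensing [11] and in locked occupation problems [12]. The pigeonhole count is standard. What we add is that ordinary Hopfield dynamics on (1) decodes a linear number of errors.

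Other pairwise networks without hidden neurons store $e^{\Theta(\sqrt n)}$ states [13] or $e^{\Theta(n/\log n)}$ states [14] that resist random errors. The one-layer network here has information rate as close to $1$ as desired and resists adversarial errors. Recent exponential-capacity models use dense weights with separated timescales [15], or higher-order interactions [16].

We have not optimized the constants, and the decay rate proved for the two-layer network is very small. We do not revisit the extensions in [1] to weaker constraints, positive temperature or learning.

# Supplementary Information

Throughout, $x^*$ is the input pattern to be recovered and $S$ is the set of inputs that currently differ from it. We write $U(S)$ for the number of constraints containing exactly one member of $S$.

## S1 Expander graphs

**Claim 1.** *(a) If $|S|\le\gamma N$, then $U(S)\ge(1-2\epsilon)\delta(S)$.*

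*(b) Let $F$ be a function of the network state that never increases under the dynamics and satisfies $F\ge U(S)$ in every state. If initially $|S|<\gamma N$ and $F<z_{\max}\beta N$, then $|S|<\gamma N$ at all times.*

*Proof.* (a) If $S$ meets $m$ constraints, counting incidences gives $\delta(S)\ge 2m-U(S)$. Expansion gives $m\ge(1-\epsilon)\delta(S)$.

(b) Each step changes $|S|$ by at most one. At $|S|=\gamma N$, part (a) would give $F\ge(1-2\epsilon)z_{\min}\gamma N=z_{\max}\beta N$. ∎

The next claim serves only to show that suitable graphs exist.

**Claim 2.** *Fix $k\ge2$, put $\gamma=(100k)^{-2}$, and let $\gamma N$ be a positive integer. There is a $(\gamma,4/5)$ expander with all $z_i=10$ and $N_C=10N/k$. It can be chosen so that, after deleting at most $46k^2$ inputs, no two inputs share two constraints.*

*Proof.* Take as constraints the blocks of ten independent uniform partitions of the inputs into blocks of size $k$. Fix a set of $s\le\gamma N$ inputs and, in each partition, place its members one at a time. After $j<s$ placements, the next lands in an occupied block with probability at most $j(k-1)/(N-j)\le sk/N$. The set fails to expand only if more than $2s$ of its $10s$ placements do so. Thus some set fails with probability at most

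$$\sum_{s=1}^{\gamma N}\Big(\frac{eN}{s}\Big)^s2^{10s}\Big(\frac{sk}{N}\Big)^{2s}\le\sum_{s\ge1}\big(2^{10}ek^2\gamma\big)^s<\frac12 .$$

The expected number of pairs sharing two blocks is at most $\binom N2\binom{10}2(k/N)^2<23k^2$. By Markov's inequality, some outcome expands and has at most $46k^2$ such pairs. Delete one input from each pair. The remaining sets meet the same constraints as before. ∎

## S2 One-layer networks

Since $x_i^2=x_i$, the function $Q/2$ is, up to a constant, the energy of the Hopfield network with

$$W_{ij}=-(A^TA)_{ij}\quad(i\ne j),\qquad b_i=(A^Tt)_i-z_i/2 .$$

**Theorem 1.** *There are at least $2^N/(k+1)^{N_C}$ states $x^*$ with $Ax^*=t$, and all are stable. Started with fewer than $\beta N/k$ errors, the network is at $x^*$ after $\tau$ sweeps, except with probability at most $z_{\max}Ne^{-(1-4\epsilon)\tau}$.*

*Proof.* The vector $Ax$ takes at most $(k+1)^{N_C}$ values, which gives the count. Flipping input $i$ at $x^*$ raises $Q$ by $z_i$, which gives stability.

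Put $y=x-x^*$. Its entries are $\pm1$ on $S$ and $0$ elsewhere, and $Q=\|Ay\|^2$. Hence

$$U(S)\le Q\le\sum_c|c\cap S|^2\le k\,\delta(S).$$

Initially $Q<z_{\max}\beta N$, so Claim 1 gives $Q\ge(1-2\epsilon)\delta(S)$ at all times.

Correcting $i\in S$ lowers $Q$ by $g_i=2y_i(A^TAy)_i-z_i$. Summing,

$$\sum_{i\in S}g_i=2Q-\delta(S)\ge\Big(2-\frac1{1-2\epsilon}\Big)Q\ge(1-4\epsilon)Q .$$

An update of $i\in S$ lowers $Q$ by $\max(g_i,0)$, and no update raises it. Each step therefore multiplies $\mathbb E Q$ by at most $1-(1-4\epsilon)/N$. The integer $Q$ is positive while $S\ne\emptyset$, so Markov's inequality finishes the proof. ∎

On the graphs of Claim 2, after the deletion, every weight is $0$ or $-1$ and each neuron has at most $10(k-1)$ synapses. The information rate is at least $1-10\log_2(k+1)/k-o(1)$. For large $N$ this exceeds $1/3$ at $k=100$, and it approaches $1$ as $k$ grows. This proves that sparse pairwise networks with binary weights can combine exponential capacity with correction of linearly many errors.

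## S3 Two-layer networks: construction

**Definition 1.** For each $c$ and $v\in P_c$, the hidden neuron $h_{c,v}$ has weight $2v_i-1$ to each input $i\in c$ and bias $1-\sum_iv_i$. There are no other weights or biases.

The field on $h_{c,v}$ is $1-d$, where $d=d(x_c,v)$, so the energy is (2) up to a constant. Call a hidden neuron *stale* if it is off with $d=0$, or on with $d\ge2$. Let $w$ be the number of stale neurons and $u$ the number of violated constraints.

**Claim 3.** *In every state, $u+w\le H\le u+kw$. If $x^*$ is a codeword, then also $U(S)\le u\le\delta(S)$.*

*Proof.* Exactly $N_C-u$ hidden neurons have $d=0$, so (2) reads

$$H=u+\sum_{\text{stale}}|d-1| .$$

A constraint containing exactly one error is violated, because permitted patterns are at distance at least $2$. A constraint containing no error is satisfied. ∎

For a codeword $x^*$, let $h^*$ be the hidden state in which exactly the neurons $h_{c,x^*_c}$ are on.

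**Theorem 2.** *Each state $(x^*,h^*)$ is stable. For even-parity constraints there are at least $2^{\alpha n}$ such states. The same bound holds in expectation if the $P_c$ are independent and each pattern lies in $P_c$ with probability $2^{-r_c}$.*

*Proof.* At $(x^*,h^*)$ no hidden neuron is stale or has $d=1$, and input $i$ has field $z_i(2x_i^*-1)$. So every field is nonzero and agrees with the state of its neuron.

Parity constraints are $N_C$ homogeneous linear equations over $\mathbb F_2$, so they have at least $2^{N-N_C}$ solutions. In the random case, each $x$ is a codeword with probability $2^{-\langle r\rangle N_C}$. Both counts are thus at least $2^{(1-\langle r\rangle\hat z)N}$. Finally, $n\le(1+K\hat z)N$. ∎

## S4 Two-layer networks: error-correcting dynamics

Put $L=z_{\max}(K+k)$, $p=(6L)^{-L}$ and $\eta=(1-4\epsilon)p/L$. None of these depends on $N$.

**Theorem 3.** *Let the inputs differ from a codeword $x^*$ in fewer than $\beta N$ places, and let the hidden state be arbitrary. Clamp the inputs until every hidden neuron has been updated, then release them. After $\tau$ further sweeps the network is at $(x^*,h^*)$, except with probability at most $z_{\max}Ne^{-\eta\tau}$.*

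*Proof.* At release $w=0$, so $H=u\le\delta(S)<z_{\max}\beta N$. By Claims 1 and 3, $|S|<\gamma N$ from then on. Consider the state at the start of any sweep.

*Many errors are ready to be corrected.* Call $i\in S$ *ready* if it is the only error in more than half of its constraints. If $g$ inputs are ready, then $2U(S)\le\delta(S)+z_{\max}g$. Claims 1(a) and 3 give

$$z_{\max}\,g\ge(1-4\epsilon)\delta(S)\ge(1-4\epsilon)u.\tag{3}$$

*Each stale neuron or ready input can lower the energy.* A *script* is a list of distinct neurons to update, with a prescribed coin for each. The script for a stale neuron just updates that neuron, which lowers $H$.

The script for a ready input $i$ first updates every $h_{c,v}$ with $i\in c$, breaking a tie to "on" exactly when $v=x^*_c$. It then updates $i$. Where $i$ is the only error, the one active neuron is $h_{c,x^*_c}$. Every other constraint containing $i$ has at most one active neuron, the one with $d=0$. A strict majority thus votes for $x_i^*$, so $i$ flips and $H$ falls.

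*Each script runs with probability at least $p$.* Let $R$ consist of the $\ell$ neurons in a script and their neighbors, so $\ell\le|R|\le L$. The script has its stated effect if the first $\ell$ updates within $R$ follow it, whatever happens outside $R$.

Split the sweep into $\ell$ blocks of at least $n/(2\ell)$ steps. Each block independently hits $R$ with probability at least $1-e^{-1/2}>1/3$. Given at least $\ell$ hits, the first $\ell$ have the prescribed neurons and coins with probability $(2|R|)^{-\ell}$. So the script runs with probability at least $(6|R|)^{-\ell}\ge p$.

*The energy decays.* The $g+w$ scripts end at different neurons, and each successful script lowers $H$ by at least $1$ at its last update. No update raises $H$. By linearity of expectation, (3) and Claim 3, the expected loss in the sweep is at least

$$p(g+w)\ge\eta(u+kw)\ge\eta H .$$

After $\tau$ sweeps, therefore, $\Pr(H\ge1)\le\mathbb EH\le z_{\max}Ne^{-\eta\tau}$. If $H=0$, then $u=w=0$. Claim 1(a) then forces $S=\emptyset$, and hence $h=h^*$. ∎

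The clamping also takes $O(\log N)$ sweeps with high probability, since a given neuron is missed for $\tau$ sweeps with probability at most $e^{-\tau}$. Theorems 2 and 3 together give the main theorem of [1].

**Corollary 1.** *Without clamping, the same bound holds from any state that differs from $(x^*,h^*)$ in fewer than $\beta N/(K+k)$ neurons, input or hidden.*

*Proof.* One flip changes $H$ by at most $L$. So initially $H<z_{\max}\beta N$ and $|S|<\gamma N$, which is all that the proof of Theorem 3 used. ∎

## S5 Restoring lateral inhibition

This section is not needed for the theorem. It shows that the argument also applies to the original network [1, Definition 2]. That network raises each hidden bias in $c$ by $\lambda_c=|c|-1$ and joins the hidden neurons of $c$ with weight $-\lambda_c$. If $m_c$ of them are active, its energy is, up to a constant,

$$H'=H+\tfrac12\sum_c\lambda_c(m_c-1)(m_c-2)\ \ge\ H .$$

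**Corollary 2.** *Theorem 2 holds for this network. The bound of Theorem 3 holds, with another constant $\eta>0$, from any state in which $|S|<\beta N$ and $h$ minimizes $H'(x,\cdot)$. If every pattern on each $c$ is within distance $1$ of $P_c$, clamping produces such a state from any $h$ in $O(\log N)$ sweeps with high probability.*

The last condition holds for parity checks and for the learned constraints of [1, S12].

*Proof.* Stability is inherited, since $H'\ge H$ with equality at $(x^*,h^*)$. Initially $H'\le H'(x,h^*)=\delta(S)$, so Claim 1 applies.

The field on a hidden neuron is now $1-d+\lambda_c(1-m)$, where $m$ counts the other active neurons in its constraint. With a suitable coin it turns off if $d\ge1$ and $m\ge1$, and turns on if $d\le1$ and $m\le1$.

If $v\in P_c$ has $d\le1$, all other neurons of $c$ have $d\ge1$. We can therefore *select* $v$: turn off all but one of the other active neurons, turn on $v$, and turn off the remaining one, if any. If $c$ has no such $v$, the first stage still leaves at most one neuron active. The script for a ready input selects $x^*_c$ wherever it is the only error, leaves at most one neuron active in each of its other constraints, and then updates the input.

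Let $w'$ count the satisfied constraints whose set of active neurons is not $\{h_{c,x_c}\}$. In each of these, selecting $x_c$ lowers $H'$ at one of that constraint's neurons. Only these constraints and the violated ones contribute to $H'$, so $H'\le C(u+w')$ for a constant $C=C(k,K)$. Each script runs with probability at least $p$, as before. The expected loss per sweep is therefore at least $p(g+w')\ge(1-4\epsilon)pH'/(Cz_{\max})$.

Finally, suppose the inputs are clamped and each $x_c$ is within distance $1$ of $P_c$. Selecting a nearest permitted pattern brings the contribution of $c$ to its minimum, which is $0$ if $c$ is satisfied and $1$ otherwise. This has probability at least $p$ in each sweep, and the contribution cannot rise again while the inputs are clamped. A union bound over the constraints finishes the proof. ∎
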